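# Recombining Factored Trajectories for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When an action consists of $D$ sub-actions, the variance of importance sampling (IS) scales with the product of $D$ policy divergences. Rebello et al. (2023) proposed decomposed estimators to reduce this variance, assuming that the transitions, the reward and both policies all factorise. We show that neither the reward nor the policies need to factorise. For factors that start and evolve independently, on arbitrary state spaces, we construct unbiased estimators whose variance is governed by the *largest* single-factor divergence $C$. They assemble trajectories of the evaluation policy from factors logged in different episodes. Under uniform logging, the minimax number of episodes for error $\varepsilon$ is $\Theta(C(\log D+\varepsilon^{-2}))$, and we find the leading constant of each term. The results are statistical: with black-box access to the policy and reward, exponential computation is unavoidable.

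## 1 Introduction

Off-policy evaluation (OPE) estimates the value of one policy from episodes logged under another. It is difficult when each decision has many components, such as the doses of several drugs. An episode resembles the evaluation policy only if all its components do, and the chance of this decays exponentially in their number.

Rebello et al. (2023) address the problem by running IS within each factor and adding the results. Their main theorems assert that this is unbiased and, under covariance conditions, has variance no larger than IS. The size of the gain is not quantified. The method also needs an additive reward, and policies that choose each sub-action from its own factor alone. This excludes a shared treatment budget, or an outcome that requires all components to succeed.

This paper treats such coupled problems. We take each factor from a possibly different episode and join the pieces. The difficulty is that the sub-actions required of one piece depend on all the other pieces, so the pieces cannot be selected separately. We show that this dependence costs no additional data. The contributions are:

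- **Exact on-policy samples.** If factor $d$ has policy divergence $C_d$, then $N$ episodes yield $\min_d \mathrm{Bin}(N,1/C_d)$ independent trajectories with exactly the law of the evaluation policy (Theorem 1).
- **Variance guarantees.** With $C=\max_d C_d$, we obtain unbiased estimators of variance $O(C/N)$ once $N\ge16C\ln(2D)$. No covariance conditions are needed. One variant needs only moments of the ratios. Another is also within a factor $1+\eta$ of IS on every instance, for a chosen $\eta>0$ (Theorem 2).
- **Optimality.** We prove matching lower bounds for all estimators (Theorems 3 and 4).

## 2 Related Work

**Approaches to Off-Policy Evaluation.** IS and per-decision IS (PDIS) weight whole actions (Precup et al., 2000). Replay by rejection sampling (Kearns et al., 1999; Mandel et al., 2016) also matches whole actions. All of these pay for the joint action space. Hallak et al. (2015) fit a factored model. They allow interacting factors and unknown structure, but require finite-valued state variables, and their guarantee grows with the number of values and polynomially in $D$.

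**Factored Actions.** Rebello et al. (2023) build on the factorisation conditions of Tang et al. (2022). In slate bandits, the pseudoinverse estimator (Swaminathan et al., 2017) and its control-variate refinements (Vlassis et al., 2021) allow a coupled evaluation policy and unobserved sub-rewards. They concern a single decision with an additive mean reward.

**Recombining Independent Factors.** Pitis et al. (2020) swap independent components to augment training data. The closest general estimator is the product-form estimator of Kuntz et al. (2022), which averages over all recombinations. It reduces the variance of IS under a product sampling law, but can still need a number of episodes linear in $D$ (Section 6).

Our construction borrows several ideas. Replacing one random variable at a time follows the comparison argument of McDiarmid (1980). The rate $C\log D$ is suggested by the threshold theorem of Frankston et al. (2021), which we do not use. Rescaling random marks by likelihood ratios appears in Li and El Gamal (2018). Discarding samples and reweighting the survivors is rejection control (Liu et al., 1998). Correcting a truncated weight with on-policy draws appears in Wang et al. (2017).

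## 3 Preliminaries

**Markov Decision Processes.** A state is $s=(z^1,\dots,z^D)$, where each $z^d$ lies in a standard Borel space. An action is $a=(a^1,\dots,a^D)$, where $a^d$ lies in a finite set $\mathcal A^d$. A trajectory is $\tau=(s_1,a_1,\dots,s_T,a_T,s_{T+1})$. The rewards $r_t=r_t(s_t,a_t,s_{t+1})\ge0$ are known functions that include any discounting, and $J=\sum_t r_t\le1$.

The component $z^d$ may store the time, the factor's own history and its logged sub-rewards. Unknown or noisy sub-rewards are therefore covered whenever they are observed.

**Off-Policy Evaluation.** We observe $N$ independent trajectories from a known behaviour policy $\pi_b$. For a known evaluation policy $\pi_e$, we estimate $V=\mathbb E_{\pi_e}[J]$. Write $\sigma^2=\mathbb V_{\pi_e}[J]$ and $\rho_t=\prod_{i\le t}\pi_e(a_i|s_i)/\pi_b(a_i|s_i)$. The estimators $\hat V^{IS}$ and $\hat V^{PDIS}$ are the sample means of $\rho_TJ$ and $\sum_t\rho_tr_t$. Throughout, $0/0=0$.

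**Factored Action Spaces in MDPs.** Rebello et al. (2023) assume factorised transitions, a reward $\sum_d r^d(z^d,a^d)$, and policies of the form $\prod_d\pi^d(a^d|z^d)$. We identify the state with their vector of abstractions. Their estimator DecIS averages $\sum_d\rho^d_TJ^d$, where $\rho^d_T$ and $J^d$ are the weight and return of factor $d$.

Their Theorem 3 asserts that DecIS has at most the variance of IS under two further conditions. Sub-rewards of different factors must have nonnegative covariance, and each $\rho_T^d$ must be uncorrelated with the other factors' weights and sub-rewards. These conditions are in fact insufficient.

**Example 1.** Take one state, $T=1$, $D=2$, binary sub-actions and uniform $\pi_b$. Let $\pi_e^1=(\frac14,\frac34)$, $\pi_e^2=(\frac12,\frac12)$, $r^1=(\frac23,0)$ and $r^2\equiv\frac13$. All the covariances above vanish, because $r^2$ and $\rho^2_T$ are constant. The IS summand always equals $\frac12$. The DecIS summand is uniform on $\{\frac13,\frac23\}$. So no constant multiple of the IS variance bounds the DecIS variance.

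We use the following two assumptions.

**Assumption 1 (Factored Dynamics).** The components of $s_1$ are independent, and $p(\cdot|s,a)=\bigotimes_d p^d(\cdot|z^d,a^d)$. The initial laws and the kernels are unknown.

Initial independence is not among the stated conditions of Rebello et al. It holds whenever the start state is fixed, as in both of their test MDPs. Proposition 1 shows that it cannot be dropped here.

Every policy has a chain-rule expansion $\pi(a|s)=\prod_d\pi^d(a^d|s,a^{<d})$. Call $(q,b)$ a *$d$-pair* if $q=\pi_e^d(\cdot|s,a^{<d})$ and $b=\pi_b^d(\cdot|\tilde s,\tilde a^{<d})$ for some actions $a,\tilde a$ and some states $s,\tilde s$ with the same $d$-th component.

**Assumption 2 (Factor-wise Overlap).** For every $d$-pair, $b(a)=0$ implies $q(a)=0$.

For factorised policies this is the absolute continuity assumption of Rebello et al. It also holds for every $\pi_e$ if each conditional $\pi_b^d$ has full support.

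For $\alpha>0$, taking suprema over $d$-pairs, define
$$
\kappa_d(\alpha)=\sup\Big(\sum_a q(a)\Big(\frac{q(a)}{b(a)}\Big)^{\alpha}\Big)^{1/\alpha},\qquad
\kappa_d(\infty)=\sup\max_a\frac{q(a)}{b(a)} .
$$
Thus $\ln\kappa_d(\alpha)\ge0$ is a worst-case Rényi divergence of order $1+\alpha$. Upper bounds may be used in place of these quantities. Set
$$C_d=\kappa_d(\infty)^T,\qquad C=\max_dC_d .$$
For factorised policies, the policy divergence used by Rebello et al. is $\prod_dC_d$.

## 4 Method

Call the history of factor $d$ in episode $n$ the *strand* $(d,n)$. A *selection* has $m\le N$ slots. Slot $k$ is either empty, with weight $W_k=0$, or holds one strand of each factor and has weight $W_k\ge1$. No strand belongs to two slots. The strands in slot $k$ form a trajectory $\tau_k$.

We give each strand a mark in $(0,1)$ and first select strands by their marks alone. We then modify this rule to account for one logged sub-action at a time. The modification uses one of the *profiles*
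$$
h_\beta(y)=\frac{y}{(1+y^\beta)^{1/\beta}}\quad(1\le\beta<\infty),\qquad h_\infty(y)=\min(y,1).
$$
Their derivatives are $h_\beta'(y)=(1+y^\beta)^{-1-1/\beta}$ and, by convention, $h'_\infty(y)=\mathbf 1\{y\le1\}$.

**Definition 1 (Recombination).** Fix a profile $h$. We define selections $S_j(u)$ for all mark vectors $u\in(0,1)^{D\times N}$. In $S_0(u)$, slot $k$ has weight 1 and holds the strand with the $k$-th smallest mark in each factor.

Number the triples $(t,d,n)$ lexicographically as stages $j=1,\dots,L$, where $L=TDN$. At stage $j=(t,d,n)$, let $u[x]$ be $u$ with the mark of $(d,n)$ replaced by $x$.

If a slot of $S_{j-1}(u[x])$ holds $(d,n)$, let $q_x=\pi_e^d(\cdot|s_t,a_t^{<d})$, evaluated on that slot's trajectory. Otherwise let $q_x=0$. Let $b=\pi_b^d(\cdot|s_t,a_t^{<d})$, evaluated on episode $n$. Put
$$y_a(x)=\int_0^x\frac{q_v(a)}{b(a)}\,dv .$$
Let $A$ be the sub-action logged in strand $(d,n)$ at time $t$, and let $x'=u_{d,n}$.

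1. If $x'<h(y_A(1))$, let $x$ be the least solution of $h(y_A(x))=x'$. Obtain $S_j(u)$ from $S_{j-1}(u[x])$ by dividing the weight of the slot holding $(d,n)$, if any, by $h'(y_A(x))$.
2. Otherwise, draw $x\in(0,1)$ with density proportional to $1-\sum_aq_x(a)h'(y_a(x))$. Obtain $S_j(u)$ from $S_{j-1}(u[x])$ by emptying the slot holding $(d,n)$, if any.

The draw in case 2 uses the inverse distribution function and one independent uniform seed $\xi_j$, shared by all $u$. If its normalising constant is zero, take $x=x'$. The output is $S_L(U)$, where $U$ is uniform and independent of the data and seeds.

The construction never uses the unknown dynamics.

**Definition 2 (Recombined Estimators).** *Recombined IS* uses $h_\beta$ with $\beta<\infty$ and returns
$$\hat V^{RecIS}=\frac1m\sum_{k=1}^mW_kJ(\tau_k).$$

*Recombined Monte Carlo* applies when $C<\infty$. It uses $h_\infty$ and $m=N$, with one change to $S_0$: a slot starts empty unless its mark in factor $d$ is at most $1/C_d$ for every $d$. If $M$ slots are occupied in the output, it returns
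$$
\hat V^{RecMC}=\frac{\mathbf 1\{M\ge1\}}{\omega M}\sum_{k\text{ occupied}}J(\tau_k),\qquad
\omega=\prod_d\big(1-(1-1/C_d)^N\big).
$$

**Definition 3 (Safeguarded Estimator).** Let $C<\infty$. Split the episodes into nonempty groups of sizes $N_1$ and $N_2$, and set $c=1+9CN_1/(2N_2)$.

- For the IS version, let $H=\rho_TJ$ and $g=(H-c)_+/\rho_T$.
- For the PDIS version, let $H_t=\sum_{i\le t}\rho_ir_i$, $H=H_T$ and $g=\sum_t[(H_t-c)_+-(H_{t-1}-c)_+]/\rho_t$.

Then $\hat V^{Safe}$ is the mean of $\min(H,c)$ over the first group, plus the RecMC estimate of $\mathbb E_{\pi_e}[g]$ from the second.

**Theorem 1.** *Under Assumptions 1 and 2, the estimators in Definitions 2 and 3 are unbiased for every sample size. In RecMC,*
$$M\overset{d}{=}\min_dB_d,\qquad B_d\sim\mathrm{Bin}(N,1/C_d)\ \text{independent}.$$
*Given $M$, the occupied slots hold independent trajectories, each with exactly the law induced by $\pi_e$.*

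*Proof Sketch.* The two cases of Definition 1 are balanced so that the old mark $x$ is uniform, whatever data came earlier. Read forwards in time, each slot then picks its strands blindly and receives sub-actions drawn from $\pi_e$. The weights compensate for emptied slots. Appendices A and B give the full proof.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $N\ge16C\ln(2D)$, then*
$$\mathbb V[\hat V^{RecMC}]\le\frac{9C\sigma^2}{N}+V^2e^{-N/(16C)} .$$
*Moreover, $N\,\mathbb V[\hat V^{RecMC}]\to C\sigma^2$ as $N\to\infty$.*

*(b) Let $1\le\beta<\infty$ and $\Gamma=\big(\sum_{d=1}^D\sum_{t=1}^T\kappa_d(\beta+1)^{\beta t}\big)^{1/\beta}$. If $N\ge4(\beta+1)\Gamma$ and $m=\lfloor N/(4\Gamma)\rfloor$, then*
$$\mathbb V[\hat V^{RecIS}]\le\frac{6\Gamma}{N}\big(\sigma^2+2^{2-\beta}\big).$$

*(c) If $N_2\ge16C\ln(2D)$, then*
$$\mathbb V[\hat V^{Safe}]\le\min\Big\{\frac N{N_1}\mathbb V[\hat V^{IS}],\ \frac1{N_1}+\frac{9C}{N_2}\Big\}.$$
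*The PDIS version satisfies the same bound with $\hat V^{PDIS}$ in place of $\hat V^{IS}$.*

*Proof Sketch.* Part (a) follows from binomial tail bounds. For (b), likelihood ratios accumulate in the separate marks of a slot's strands. Its weight grows appreciably only when one of these marks becomes large. For (c), clipping saves at least as much variance as estimating the clipped part adds. Appendix C gives the full proof.

By (a), when $\sigma>0$ the effective sample size $\sigma^2/\mathbb V[\hat V^{RecMC}]$ is asymptotic to $N/\max_dC_d$. Part (b) allows unbounded ratios, and
$$\Gamma\le(DT)^{1/\beta}\max_d\kappa_d(\beta+1)^T,$$
where the first factor is at most 2 for $\beta\ge\log_2(DT)$. With $N_2=\eta N_1$, part (c) gives variance at most $1+\eta$ times that of IS. Example 1 shows that DecIS has no guarantee of this kind.

Averaging over the marks and seeds makes each estimator deterministic, without adding bias or variance.

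## 5 Minimax Setup

To assess optimality, we let each factor have $K\ge2$ sub-actions and let $\pi_b$ be uniform. We may then take $C_d=C=K^T$ for every $\pi_e$.

A *task* specifies the factor state spaces, $\pi_e$ and the rewards. Define
$$R_N=\sup_{\text{tasks}}\ \inf_{\hat V}\ \sup_{\text{dynamics}}\ \mathbb E[(\hat V-V)^2],$$
where the dynamics satisfy Assumption 1 and the estimator may be biased. Let $N^*(\varepsilon)$ be the least $N\ge1$ with $R_N\le\varepsilon^2$. Write $\psi(x)=1/(4(1+\sqrt x)^2)$. The results below are proved in Appendix D.

## 6 Results

**The number of factors costs an additive logarithm.**

**Theorem 3.** *Let $M$ be the minimum of $D$ independent $\mathrm{Bin}(N,1/C)$ variables. Then*
$$\max\big\{\tfrac14\Pr(M=0),\ \psi(N/C)\big\}\le R_N\le\mathbb E[\psi(M)].$$
*Consequently, for $0<\varepsilon\le1/8$ and with absolute constants,*
$$N^*(\varepsilon)=\Theta\big(C(\ln D+\varepsilon^{-2})\big).$$
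*With the other parameters fixed, $N^*\sim C/(4\varepsilon^2)$ as $\varepsilon\to0$, and $N^*\sim\ln D/\ln\frac{C}{C-1}$ as $D\to\infty$.*

For comparison, take $J\equiv1$ and a policy $\pi_e$ that always plays one fixed action. IS has variance $(C^D-1)/N$. Product-form IS equals $\prod_d(CB_d/N)$, where $B_d$ counts the strands of factor $d$ that match $\pi_e$. Its variance is
$$\Big(1+\frac{C-1}N\Big)^D-1\ge\frac{D(C-1)}N .$$
So these estimators need at least order $C^D/\varepsilon^2$ and $DC/\varepsilon^2$ episodes, respectively. DecIS is not defined for general tasks.

**For stochastic policies, Rényi divergences give the exact exponent.** Fix a probability vector $\mu$ on $K$ points. Consider only tasks in which every $\pi_e^d(\cdot|s,a^{<d})$ is a permutation of $\mu$. This includes independent uniform exploration of each sub-action around any coupled deterministic policy. Let $\kappa(\alpha)^\alpha=\sum_a\mu(a)(K\mu(a))^\alpha$.

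**Theorem 4.** *For this class, fix $0<\varepsilon\le1/8$ and let $T\to\infty$ with $(\ln D)/T\to\theta\in[0,\infty)$. Then*
$$\frac1T\ln N^*(\varepsilon)\longrightarrow\inf_{\alpha>0}\Big\{\ln\kappa(\alpha)+\frac\theta\alpha\Big\}.$$

When $\theta=0$, the limit is the Kullback–Leibler divergence of $\mu$ from the uniform law. This is the exponent that IS needs for a *single* factor (Chatterjee and Diaconis, 2018). Subexponentially many coupled factors do not increase it.

**Two restrictions cannot be removed.**

**Proposition 1.** *(a) If the components of $s_1$ may be dependent, then $R_N\ge\frac14(1-NC^{-D})$.*

*(b) Let $T=1$. Suppose an estimator sees the logged states and actions, but accesses $\pi_e$ and the reward only through $Q$ evaluations in total. For every $N$, the supremum of its mean squared error over tasks and dynamics is at least $\frac14(1-QK^{-D})$.*

## 7 Conclusion

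When the factors start and evolve independently, the data needed for OPE is set by the hardest single factor, up to an additive logarithm in the number of factors. This remains true when the reward and the policies couple all the factors.

The estimators require a known state factorisation and a reward that can be evaluated on recombined trajectories. They are defined by nested integrals and are not computationally efficient. When everything factorises, DecIS is much cheaper, and we do not claim to beat it, or its self-normalised version, on every instance. It remains open which classes of coupled policies admit efficient recombination.

## Appendix A. Derivation of the Law of the Selection

Reveal the data in stage order. For $j=(t,d,n)$, let $\mathcal F_j^-$ be generated by all logged states up to time $t$, together with the sub-actions and seeds of earlier stages. Let $\mathcal F_j$ also contain the sub-action $A$ and seed $\xi_j$ of stage $j$. Let $\mathcal F_0$ be trivial.

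By induction, $S_j(u)$ is jointly measurable in $u$ and $\mathcal F_j$. The functions $q_x$ and $y_a$ at stage $j$ depend only on $\mathcal F_j^-$ and on the marks of strands other than $(d,n)$. Given $\mathcal F_j^-$, the sub-action $A$ has law $b$.

Unwinding Definition 1 produces mark vectors $U^{L}=U,U^{L-1},\dots,U^0$, where $U^{j-1}=U^j[x]$ and $x$ is the value chosen at stage $j$. Put
$$\mathcal G_j=\sigma(\mathcal F_j,U^j),\qquad\mathcal G_j^-=\sigma(\mathcal F_j^-,U^{j-1}).$$
Since $U^{j-1}$ is $\mathcal G_j$-measurable, we have $\mathcal G_{j-1}\subseteq\mathcal G_j^-\subseteq\mathcal G_j$.

**Lemma 1.** *For each $j$, the vector $U^{j-1}$ is uniform and independent of $\mathcal F_j^-$. With $x=U^{j-1}_{d,n}$,*
$$\Pr(\text{case 1},\,A=a\mid\mathcal G_j^-)=q_x(a)\,h'(y_a(x)).\tag{1}$$

*Proof.* We use backward induction. Suppose $U^j$ is uniform and independent of $\mathcal F_j$, which holds for $j=L$. Condition on $\mathcal F_j^-$ and on the coordinates of $U^j$ other than $x'=U^j_{d,n}$. The functions $q_x,y_a,b$ are then fixed. The variables $A\sim b$, $x'$ and $\xi_j$ are independent, and $x'$ is uniform.

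For $b(a)>0$, the map $x\mapsto h(y_a(x))$ is nondecreasing and absolutely continuous, with range $[0,h(y_a(1))]\subseteq[0,1]$. Its derivative is $h'(y_a(x))q_x(a)/b(a)$ almost everywhere. Its generalised inverse carries Lebesgue measure on this range to the measure with that density. Hence, for every Borel set $E$,
$$\Pr(\text{case 1},\,A=a,\,x\in E)=\int_Eq_v(a)h'(y_a(v))\,dv.\tag{2}$$
If $b(a)=0$, both sides vanish. Indeed, a slot holding $(d,n)$ shares its $d$-th state component with episode $n$, so Assumption 2 applies.

Case 1 therefore contributes the density $f(v)=\sum_aq_v(a)h'(y_a(v))\le1$ to the law of $x$. Case 2 has the remaining probability $\int_0^1(1-f)$, so it contributes exactly $1-f$.

Thus $x$ is conditionally uniform. It follows that $U^{j-1}$ is uniform and independent of $\mathcal F_j^-\supseteq\mathcal F_{j-1}$, which continues the induction. Equation (1) follows from (2). ∎

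We now follow the selections $S_j(U^j)$ as $j$ increases, revealing the time-$(T+1)$ states at the end. They have three properties.

**(P1)** The strands of each slot are determined by $\mathcal G_0$. They do not change until the slot is emptied.

**(P2)** Stage $(t,d,n)$ affects only the slot holding $(d,n)$, if there is one, and changes only that strand's mark. With conditional probability (1), the slot receives sub-action $a$, the mark moves from $x$ to $h(y_a(x))$, and the weight is divided by $h'(y_a(x))$. With the remaining probability, the slot is emptied.

**(P3)** Newly revealed states are conditionally independent across strands and follow the true initial laws or kernels. This holds by Assumption 1, because the current mark vector is independent of all data up to and including those states.

## Appendix B. Bias of the Recombined Estimators

**Lemma 2.** *Condition on $\mathcal G_0$. Let $I$ be a set of initially occupied slots, and let $f_k$ be $[0,1]$-valued functions of a trajectory. For $h_\beta$ with $\beta<\infty$,*
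$$\mathbb E\Big[\prod_{k\in I}W_kf_k(\tau_k)\,\Big|\,\mathcal G_0\Big]=\prod_{k\in I}\mathbb E_{\pi_e}[f_k].\tag{3}$$
*For $h_\infty$ the same holds with $\le$. Equality holds if, almost surely, no slot is emptied.*

*Proof.* Let $\Phi_k$ be the expectation of $f_k$ when the revealed part of $\tau_k$ is continued under $\pi_e$. Consider the process $\prod_{k\in I}W_k\Phi_k$, using the current weights.

When states are revealed, (P3) and the disjointness of slots preserve its conditional expectation. At a stage, at most one factor of the product changes. By (P2), the conditional expectation of that factor is
$$W_k\sum_{a:\,h'(y_a(x))>0}q_x(a)\,\Phi_k(a),$$
where $\Phi_k(a)$ is the value after appending $a$. The unrestricted sum equals $\Phi_k$, since $q_x$ is the next conditional of $\pi_e$.

The process is therefore a martingale for $h_\beta$ and a supermartingale for $h_\infty$. For $h_\infty$, the omitted $q_x$-mass is the conditional probability that the slot is emptied. ∎

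**Proof of Theorem 1.** For RecIS, apply (3) to a single slot.

For RecMC, we have $y_a(x)\le\kappa_d(\infty)x$ in factor $d$. A mark that starts at or below $1/C_d$ therefore gives $y_a(x)\le\kappa_d(\infty)^t/C_d\le1$ at every time $t\le T$. So no slot is emptied, all occupied slots keep weight 1, and
$$M=\min_d\#\{n:U^0_{d,n}\le1/C_d\}.$$
By Lemma 1, $M$ has the stated law, and $\Pr(M\ge1)=\omega$. By (3), given $\mathcal G_0$ the occupied slots are independent with the law of $\pi_e$. Unbiasedness follows.

For the PDIS safeguard, the increment $\Delta_t=(H_t-c)_+-(H_{t-1}-c)_+$ depends only on the trajectory up to $s_{t+1}$, and $0\le\Delta_t\le\rho_tr_t$. Hence $\mathbb E_{\pi_e}[\Delta_t/\rho_t]=\mathbb E_{\pi_b}[\Delta_t]$. Summing over $t$ gives
$$0\le g\le J\le1,\qquad\mathbb E_{\pi_e}[g]=\mathbb E_{\pi_b}[(H-c)_+].\tag{4}$$
The IS version satisfies (4) by the same argument with a single increment. In both cases, $\mathbb E[\hat V^{Safe}]=\mathbb E_{\pi_b}[H]=V$. ∎

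## Appendix C. Variance Guarantees for Recombined Estimators

### C.1 Recombined Monte Carlo

Conditioning on $M$ gives
$$\mathbb V[\hat V^{RecMC}]=\frac{\sigma^2}{\omega^2}\,\mathbb E[M^{-1};M\ge1]+V^2\,\frac{1-\omega}{\omega}.\tag{5}$$
Put $\nu=N/C$. The Chernoff and union bounds give
$$\Pr(M\le\nu/2)\le De^{-\nu/8}.\tag{6}$$
For $\nu\ge16\ln(2D)$, this is at most $\frac12e^{-\nu/16}\le\min(\frac14,\frac3\nu)$. Therefore
$$\omega\ge\tfrac34,\qquad1-\omega\le\tfrac12e^{-\nu/16},\qquad\mathbb E[M^{-1};M\ge1]\le5/\nu.$$
Substituting in (5) proves the bound in Theorem 2(a).

As $N\to\infty$, we have $M/N\to1/C$ in probability. The variable $\mathbf 1\{M\ge1\}N/M$ is at most $2C$ outside the exponentially rare event in (6), and at most $N$ on it. Its mean tends to $C$, while $N(1-\omega)\to0$. This proves the limit. ∎

### C.2 Recombined IS

We need two moment bounds, valid for all $\alpha>0$.

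First, the initial mark $x_0$ of slot $k$ in any factor is the $k$-th of $N$ uniform order statistics. Thus
$$\mathbb E[x_0^\alpha]=\prod_{i=k}^N\frac{i}{i+\alpha}\le\exp\Big(-\alpha\sum_{i=k}^N\frac1{i+\alpha}\Big)\le\Big(\frac{k+\alpha}N\Big)^\alpha.\tag{7}$$
These marks are independent across factors.

Second, at a stage of factor $d$, let $w_v=q_v/b$, and let $\|\cdot\|$ be the norm of $L^{1+\alpha}(b)$. Each $q_v$ is zero or forms a $d$-pair with $b$, so $\|w_v\|^{1+\alpha}\le\kappa_d(\alpha)^\alpha$. The Hölder and Minkowski inequalities give
$$\sum_aq_x(a)\Big(\frac{y_a(x)}x\Big)^\alpha\le\|w_x\|\,\Big\|\frac1x\int_0^xw_v\,dv\Big\|^\alpha\le\kappa_d(\alpha)^\alpha.\tag{8}$$

**A change of measure.** Fix a slot $k$, and let $\tilde{\mathbb E}$ denote expectation under the measure with density $W_k$. By Lemma 2 and its proof, this is a probability measure whose density process is the slot's running weight. Under it:

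- the law of $U^0$ is unchanged, and the slot is never emptied;
- at each of the slot's stages, $A$ has conditional law $q_x$;
- $\tau_k$ has the law of $\pi_e$.

Since $W_k\ge1$ under this measure and $J\le1$,
$$\mathbb V[W_kJ(\tau_k)]=\tilde{\mathbb E}[W_kJ(\tau_k)^2]-V^2\le\sigma^2+\tilde{\mathbb E}[W_k]-1.\tag{9}$$

**The weight telescopes.** Fix a factor. Let $x_0,\dots,x_T$ be the slot's successive marks in it, so that $x_t=h_\beta(y_t)$ with $y_t=y_A(x_{t-1})$. Set
$$\Lambda_t=\prod_{i\le t}\frac{y_i}{x_{i-1}},\qquad P_t=\prod_{i\le t}(1+y_i^\beta).$$
From $x_t^\beta=y_t^\beta/(1+y_t^\beta)$, induction gives $P_tx_t^\beta=(x_0\Lambda_t)^\beta$. Hence
$$P_t-P_{t-1}=P_{t-1}y_t^\beta=(x_0\Lambda_t)^\beta.$$
This factor contributes $P_T^{1+1/\beta}$ to the weight. Restoring the index $d$,
$$W_k=\Big[\prod_d\Big(1+\sum_{t=1}^T(x_{d,0}\Lambda_{d,t})^\beta\Big)\Big]^{1+1/\beta}.\tag{10}$$

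**Bounding the weight.** Take $\alpha=\beta+1$. Let $F$ be a set of factors, and choose a time $t_d$ for each $d\in F$. Apply (8) repeatedly in reverse stage order, and then apply (7). This gives
$$\tilde{\mathbb E}\Big[\prod_{d\in F}(x_{d,0}\Lambda_{d,t_d})^\alpha\Big]\le\prod_{d\in F}\Big(\frac{m+\alpha}N\,\kappa_d(\alpha)^{t_d}\Big)^\alpha.$$
No independence between the $\Lambda_{d,t}$ is needed.

Expand the product in (10) and apply Minkowski's inequality in $L^{\alpha/\beta}$. Since $\alpha/\beta\le2$,
$$\tilde{\mathbb E}[W_k]\le\prod_d\Big(1+\Big(\frac{m+\alpha}N\Big)^\beta\sum_t\kappa_d(\alpha)^{\beta t}\Big)^{\alpha/\beta}\le\exp\Big(2\Big(\frac{(m+\alpha)\Gamma}N\Big)^\beta\Big).$$
The hypotheses give $m+\alpha\le N/(2\Gamma)$. So $\tilde{\mathbb E}[W_k]\le\exp(2^{1-\beta})\le1+2^{2-\beta}$.

By (3) with two slots, the summands of RecIS are uncorrelated. Finally, $m\ge N/(6\Gamma)$ because $N/(4\Gamma)\ge2$. Together with (9), this proves Theorem 2(b). ∎

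### C.3 Safeguarded Estimator

Let $v=9C/N_2$, $X=\min(H,c)$ and $\bar g=\mathbb E_{\pi_e}[g]$. Apply Theorem 2(a) to $g$, using $e^{-\nu/16}\le9/\nu$ with $\nu=N_2/C$. This is allowed because its proof holds for any $[0,1]$-valued function of the trajectory. The RecMC term then has variance at most $v\,\mathbb E_{\pi_e}[g^2]\le v\bar g$. The two groups are independent, so
$$\mathbb V[\hat V^{Safe}]\le\mathbb V[X]/N_1+v\bar g.\tag{11}$$

We have $H=X+(H-c)_+$. By (4), the covariance of these two terms is $\bar g(c-\mathbb E X)\ge\bar g(c-1)=N_1v\bar g/2$. Thus $\mathbb V[H]\ge\mathbb V[X]+N_1v\bar g$, and (11) is at most $\mathbb V[H]/N_1$. This is the first bound.

Also $\mathbb V[X]\le c\,\mathbb EX$ and $\mathbb EX+\bar g=V\le1$. So (11) is at most $\max(c/N_1,v)\le1/N_1+v$. This is the second bound. ∎

## Appendix D. Proofs of the Minimax Results

### D.1 Theorem 3

**Upper bound.** Apply the estimator of Hodges and Lehmann (1950) to the samples from Theorem 1:
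$$\hat V=\frac{\sum_kJ(\tau_k)+\sqrt M/2}{M+\sqrt M},$$
with $\hat V=\frac12$ if $M=0$. Its conditional risk is at most $(\sigma^2+(V-\frac12)^2)/(1+\sqrt M)^2$. This is at most $\psi(M)$, since $\sigma^2\le V(1-V)$.

**Lower bounds.** Let $\pi_e$ always choose sub-action 1 in every factor. Each factor stores its own action history and outputs a bit at the last transition. This bit is $\mathrm{Bernoulli}(\vartheta_d)$ if all $T$ of its sub-actions were 1, and is 0 otherwise. Let $J$ be the parity of the $D$ bits. The numbers $B_d$ of informative strands are independent $\mathrm{Bin}(N,1/C)$ variables.

First take $\vartheta$ uniform on $\{0,1\}^D$. If some $B_d=0$, the posterior of $V$ is uniform on $\{0,1\}$. The Bayes risk is therefore at least $\frac14\Pr(M=0)$.

Next take $\vartheta_d=0$ for $d>1$ and $V=\vartheta_1\sim\mathrm{Beta}(\sqrt\nu/2,\sqrt\nu/2)$, where $\nu=N/C$. By Jensen's inequality, the Bayes risk satisfies
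$$\mathbb E\Big[\frac{\sqrt\nu}{4(\sqrt\nu+1)(\sqrt\nu+B_1)}\Big]\ge\psi(\nu).$$

**Sample complexity.** By (6), $\mathbb E[\psi(M)]\le1/(2\nu)+\frac14De^{-\nu/8}$. This is at most $\varepsilon^2$ when $\nu\ge8\ln D+8\varepsilon^{-2}$.

Conversely, suppose $R_N\le\varepsilon^2$, and put $\zeta=1-1/C$. The second lower bound gives $N\ge C(1/(2\varepsilon)-1)^2$. The first gives $(1-\zeta^N)^D\ge1-4\varepsilon^2\ge15/16$, which forces $D\zeta^N\le1$. Therefore
$$N\ge\frac{\ln D}{\ln(1/\zeta)}\ge(C-1)\ln D.$$
These inequalities prove the stated order and the lower halves of both asymptotic formulas.

For fixed $D$, the argument in C.1 gives $N\,\mathbb E[\psi(M)]\to C/4$. For $D\to\infty$, fix $\delta>0$ and take $N=\lceil(1+\delta)\ln D/\ln(1/\zeta)\rceil$. For every fixed $k$,
$$\Pr(M<k)\le DkN^k\zeta^{N-k}\to0,$$
so $\mathbb E[\psi(M)]\to0$. These give the upper halves. ∎

### D.2 Theorem 4

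Let $E^*$ denote the claimed limit.

**Upper bound.** Run Definition 1 with $h_\infty$ and $m=\lceil2/\varepsilon^2\rceil$ initially occupied slots. Use $\hat V=m^{-1}\sum_kW_kJ(\tau_k)$. Fix $\alpha>0$.

Consider one of a slot's stages, with current mark $x$. By (1) and (8), the conditional probability of emptying the slot is at most $(\kappa(\alpha)x)^\alpha$. The same quantity bounds the conditional expectation of the new mark to the power $\alpha$, restricted to survival. Iterating and using (7), each slot is emptied with probability at most
$$\delta=DT\big((m+\alpha)\kappa(\alpha)^T/N\big)^\alpha.$$

Lemma 2 applied to $1-J$ gives $\mathbb E\hat V\ge V-\delta$. Applied to pairs of slots, it gives $\mathbb E\hat V^2\le V^2+1/m$. The risk is thus at most $1/m+2\delta$. Hence $N^*=O_{\alpha,\varepsilon}\big((DT)^{1/\alpha}\kappa(\alpha)^T\big)$ for every $\alpha$, so $\limsup T^{-1}\ln N^*\le E^*$.

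**Lower bound.** There is nothing to prove if $E^*=0$. Otherwise fix $0<e<E^*$. Let $\pi_e$ draw all sub-actions independently from $\mu$. For one factor, put $Z=\sum_t\ln(K\mu(a_t^d))$ and $p_T=\Pr_{\pi_e}(Z\ge Te)$.

We claim that $p_T\ge1/(2D)$ for large $T$. If $\theta=0$, then $E^*=\mathbb E_{\pi_e}[Z]/T$, and $p_T\to1$ by the law of large numbers.

If $\theta>0$, Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2) states that
$$-T^{-1}\ln p_T\to\sup_{\alpha>0}\ \alpha\big(e-\ln\kappa(\alpha)\big).$$
Each term is at most $\min\{\alpha e,\ \theta-\alpha(E^*-e)\}\le\theta e/E^*<\theta$. So $Dp_T\to\infty$, which proves the claim.

Now let $J$ indicate that some factor raises a flag at the last transition. Compare two environments:

- In the first, no flag is ever raised, so $V_0=0$.
- In the second, each factor with $Z\ge Te$ raises its flag with probability $1/(2Dp_T)$, so $V_1=1-(1-\frac1{2D})^D>0.39$.

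We have $\Pr_{\pi_b}(Z\ge Te)\le\exp(-Te)\,p_T$. If $N\le\exp(Te)$, the log from the second environment therefore contains a flag with probability at most $\frac12$. The two data laws then have total variation distance at most $\frac12$.

Since $\hat V^2+(\hat V-V_1)^2\ge V_1^2/2$, one of the two risks is at least $V_1^2/8>1/64\ge\varepsilon^2$. Thus $N^*>\exp(Te)$ for large $T$. Let $e\uparrow E^*$. ∎

### D.3 Proposition 1

**(a)** Use the parity task of D.1, with a context $i$ that is uniform on $\{1,\dots,\ell\}$ and copied into every factor. Draw a fair bit $v$. Independently for each $i$, draw $\vartheta(i)$ uniformly among the strings in $\{0,1\}^D$ of parity $v$. Then $V=v$.

Except with probability at most $N^2/\ell+NC^{-D}$, the logged contexts are distinct and no episode has all its sub-actions equal to 1. In that case each episode reveals a proper subset of the bits of its own string, and these bits are independent of $v$. The Bayes risk is at least $\frac14(1-NC^{-D}-N^2/\ell)$. Let $\ell\to\infty$.

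**(b)** Let each initial $z^d$ be uniform on $\{1,\dots,\ell\}$. Let $\pi_e$ be a uniformly random deterministic policy. Let the next state be $f(s,a)=(f^d(z^d,a^d))_d$, where the $f^d$ are independent uniformly random maps into $\{1,\dots,\ell\}$. For a fair bit $v$, set
$$r(s,a,s')=v\,\mathbf 1\{a=\pi_e(s),\ s'=f(s,a)\},$$
so that $V=v$.

Run the estimator with $v=0$, and reveal $\pi_e(s)$ whenever it makes any query at $s$. Except with probability at most $DN^2/\ell$, no initial value is repeated within a factor of the log. For each $s$, at most one action $a$ then has all its pairs $(z^d,a^d)$ in the log. At a newly queried $s$, the action $\pi_e(s)$ is this one with probability at most $K^{-D}$.

If it is not, some coordinate of $f(s,\pi_e(s))$ is independent of the entire run. A reward query guesses that coordinate with probability $1/\ell$.

The runs with $v=0$ and $v=1$ therefore coincide, except with probability at most $QK^{-D}+(Q+DN^2)/\ell$. When they coincide, their average squared error is at least $\frac14$. Let $\ell\to\infty$. ∎
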